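# On polynomial gaps for the maximum feasible subsystem problem with interval matrices, under reductions of size $2^{N/\mathrm{polylog}\,N}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the problem MRFS we seek a vector $x\ge 0$ that meets as many of the constraints $\ell_i\le a_i^Tx\le u_i$, $i=1,\dots,m$, as possible. We study the case in which each $a_i\in\{0,1\}^n$ has consecutive ones. Elbassioni, Raman, Ray and Sitters showed that this case is APX-hard and can be approximated within $\sqrt m\log n$. We give evidence that a power of $m$ is the right answer. We prove the following.

1. For every constant $C$, a 3SAT formula of length $N$ reduces in time $2^{O(N/\log^C N)}$ to interval MRFS with a gap of $m^c$, where $c=c(C)>0$. Hence some fixed power of $m$ is not achievable in polynomial time, unless 3SAT can be solved in time $2^{O(N/\log^C N)}$ for every $C$. This holds even for equations with polynomially bounded right-hand sides whose intervals form a clique.

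2. For every $C$, 3SAT has a two-prover, eleven-round proof system with $O(\lambda)$ bits of communication and error $2^{-\Omega(\lambda)}$, for some $\lambda\le N/\log^C N$. The implied constants depend on $C$.

Our main tool is a protocol in which two provers commit to a permutation of $\lambda$ points while exchanging only $O(\lambda)$ bits with the verifier.

## 1 Introduction

Suppose that the edges of a path have unknown non-negative lengths. We are given many measurements of the lengths of subpaths, some of which are wrong, and we want edge lengths that explain as many as possible. This is the maximum feasible subsystem problem, MRFS, with an interval matrix.

The problem was studied by Elbassioni, Raman, Ray and Sitters [9]. They found good algorithms when the upper bounds may be exceeded by a factor $1+\epsilon$. Without such violations, they proved APX-hardness and gave a $\sqrt m\log n$-approximation, and they asked whether a polylogarithmic ratio is possible. We consider the stronger question of whether a polynomial ratio is unavoidable. Our answer is yes, under the following assumption.

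**Hypothesis 1.1.** *There is a constant $C$ such that no deterministic algorithm decides 3SAT on formulas of length $N$ in time $2^{O(N/\log^C N)}$.*

This assumption is strong. It implies $\mathrm P\ne\mathrm{NP}$, and also that 3SAT has no $2^{N^{1-\epsilon}}$-time algorithm. We do not know how to use either weaker assumption instead. The Exponential Time Hypothesis was refuted in 2026, and the running time reported in [18, Section 1.2] is $2^{O(N/\sqrt{\log N})}$. The same section discusses a randomized version of Hypothesis 1.1, due to Li, and lists it as open for each $C\ge 1/2$. We need it for just one $C$, however large.

### 1.1 Related work

For interval matrices with violations allowed, Grandoni and Rothvoss [13] gave a multi-criteria approximation scheme. For general 0/1-matrices with exponentially large bounds, Chalermsook, Laekhanukit and Nanongkai [4] proved nearly linear hardness. Their rows are not intervals.

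In terms of prefix sums, an interval constraint has two variables. Feige and Reichman [10] derived hardness for two-variable linear equations from two-prover games. The same route works here: by Raz's theorem [22] and the one-round case of Lemma 3.1 below, a ratio of $2^{\log^{1-\epsilon}m}$ is impossible unless NP has quasi-polynomial algorithms.

To reach $m^c$ along that route one would need polynomial hardness for Label Cover. This is a form of the sliding scale conjecture [2, 19]. As far as we know, it has not been derived from any assumption on the worst-case running time of SAT. Even the gap version of the Exponential Time Hypothesis gave only factors $m^{o(1)}$ against all polynomial-time algorithms [7, 17]. Our reduction does not go through Label Cover.

### 1.2 Our results

We give a deterministic reduction of size $2^{O(N/\log^C N)}$ from 3SAT to interval MRFS with a polynomial gap (Theorem 3.1). Under Hypothesis 1.1, the best polynomial-time ratio therefore lies between $m^c$ and $\sqrt m\log n$.

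The gap survives very small violations. So, under the same hypothesis, algorithms with running time polynomial in $1/\epsilon$ must lose a power of $1/\epsilon$, as the $(\log(nL)/\epsilon,1+\epsilon)$-approximation of [9] does. Table 1 compares the bounds.

| Interval matrices | Achievable ratio [9] | Hardness in [9] | Hardness here, under Hypothesis 1.1 |
|---|---|---|---|
| No violation | $\sqrt m\log n$ | APX-hard | $m^c$ |
| Violation $1+\epsilon$, time polynomial in $1/\epsilon$ | $\log(nL)/\epsilon$ | none stated | $(1/\epsilon)^c$ |

Table 1: Here $L$ is the largest lower bound $\ell_i$, and $c>0$ is a small constant. In the second row, $\epsilon$ is part of the input.

The proof rests on two ideas. First, $x\ge0$ makes the prefix sums monotone, and a monotone sequence behaves like a prover who must answer each question before hearing the next. Interval matrices can therefore simulate two provers with several rounds.

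Second, with several rounds the provers can be held to a permutation of $\lambda$ points at a cost of $O(\lambda)$ bits. The verifier gives one prover a random secret for each point and asks for the secrets in permuted order. The other prover is shown some of the permuted secrets and must put them back. Counting shows that the second prover's answers nearly preserve Hamming distances, which forces them to follow a single permutation.

A permutation holds about $\lambda\log\lambda$ bits, so this saves nearly a logarithmic factor. A low-degree test then raises the saving to any power of the logarithm.

Section 2 collects definitions and known results. Section 3 states the main theorems and reduces protocols to MRFS. Sections 4 and 5 build the protocol, and Section 6 lists open problems.

## 2 Notation and Preliminaries

We identify columns with the edges of a path and rows with subpaths. An instance is a *clique* if all its rows share an edge. As in [9], an $(\alpha,\beta)$-approximation is a vector $x\ge0$ with $\ell_i\le a_i^Tx\le\beta u_i$ for at least $OPT/\alpha$ rows. We say that $x$ *nearly satisfies* the equation $a^Tx=\ell$ if $\ell\le a^Tx\le\ell+1$. The formula length $N$ is always assumed to be large.

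**Definition 2.1.** *Protocol.* A verifier draws a uniform element of a finite set $\Omega$. It then exchanges $r$ questions and answers with each of two provers, in a fixed order, and accepts or rejects. A question may depend on the random element and on all earlier answers. A *strategy* for a prover makes its $j$th answer a function of its own first $j$ questions.

A *play* consists of a random element and all the answers. The *value* is the largest number of elements of $\Omega$ accepted under one pair of strategies. The protocol has *size* $M$ if $|\Omega|\le M$ and all messages lie in $[M]$.

A *constraint graph* has a predicate on each edge, to be satisfied by labels on the endpoints. Its *gap* is the least possible fraction of violated edges.

**Theorem 2.1** (Dinur [6]).

*(a) A 3SAT formula of length $N$ reduces in polynomial time to a constraint graph with $N\log^{O(1)}N$ edges, constant degree and constant alphabet. The gap is $0$ if the formula is satisfiable, and $\Omega(1)$ otherwise.*

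*(b) Any constraint graph can be turned in polynomial time into a regular expander over the same alphabet. The new predicates are equalities or trivial. The size grows, and the gap falls, by at most constant factors, and gap $0$ is preserved. These factors, the degree and the spectral gap are absolute constants.*

**Theorem 2.2** (Harsha, Kumar, Saptharishi and Sudan [14, Theorem 1.5]). *There is an absolute $\tau>0$ with the following property. Let $f:\mathbb F_q^d\to\mathbb F_q$, and assign a polynomial of degree at most $D$ to every line. Suppose that the polynomial of a random line agrees with $f$ at a random point of that line with probability at least $\theta>\theta_0>(D/q)^\tau$. Then $f$ agrees with some polynomial of degree at most $D$ on at least a $\theta-\theta_0$ fraction of $\mathbb F_q^d$.*

**Theorem 2.3** (Friedgut, Kalai and Naor [11]). *If a $\pm1$-valued function on the Boolean cube has Fourier weight $\delta$ outside level one, then it differs from some coordinate or negated coordinate on an $O(\delta)$ fraction of the cube.*

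We use the fact that the Cayley graphs of $SL_2(\mathbb F_p)$, $p$ prime, generated by the two elementary matrices are expanders [16].

We write $\mathsf H$ for entropy and $\mathsf D$ for relative entropy. For any distributions $\mu,\nu$ and any event $E$,
$$\mu(E)\le\frac{\mathsf D(\mu\|\nu)+\log 2}{\log(1/\nu(E))}.\tag{2.1}$$
We also use Shearer's inequality. If $\nu$ is a product distribution, and each coordinate lies in at most $j$ of some sets of coordinates, then the relative entropies of the marginals on those sets sum to at most $j\,\mathsf D(\mu\|\nu)$.

## 3 MRFS with interval matrices and two-prover protocols

**Theorem 3.1.** *For every $C$ there are $c>0$ and a deterministic algorithm that, given a 3SAT formula $\varphi$ of length $N$, runs in time $2^{O(N/\log^C N)}$ and outputs a clique instance of MRFS together with numbers $V$ and $S$. All constraints are equations with integer right-hand sides at most $n$, and $n,m\le S\le 2^{O(N/\log^C N)}$. Moreover:*

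*(i) if $\varphi$ is satisfiable, some $x\ge0$ satisfies at least $V$ equations;*

*(ii) otherwise, no $x\ge0$ nearly satisfies more than $V/S^c$ equations.*

**Corollary 3.1.** *Under Hypothesis 1.1 there is $c>0$ such that, even for cliques, MRFS has no polynomial-time $(m^c,1)$-approximation, and no $((1/\epsilon)^c,1+\epsilon)$-approximation running in time $\mathrm{poly}(n,m,L,1/\epsilon)$.*

*Proof.* Apply Theorem 3.1 with the constant $C$ of the hypothesis, halve $c$, and take $\epsilon=1/S$. Either algorithm would distinguish (i) from (ii) in time $S^{O(1)}$. ∎

Theorem 3.1 comes from the next two statements. The first is proved in Sections 4 and 5.

**Theorem 3.2.** *For every $C$ there are $\delta>0$ and an eleven-round protocol for 3SAT, with a polynomial-time verifier, of size $2^{O(\lambda)}$ for some $\sqrt N\le\lambda\le N/\log^C N$. Satisfiable formulas are accepted with probability $1$ under suitable strategies. Unsatisfiable formulas are accepted with probability at most $2^{-\delta\lambda}$ under all strategies.*

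**Lemma 3.1.** *Fix $r$. From the list of accepted plays of an $r$-round protocol of large size $M$ and value $\mathrm{val}$, one can construct in time $M^{O(1)}$ an integer $Z$ and a clique instance of equations with integer right-hand sides at most $n$. Some $x\ge0$ satisfies at least $Z\cdot\mathrm{val}$ equations, and no $x\ge0$ nearly satisfies more than $Z(\mathrm{val}+1)$.*

*Proof.* Take a prime $P\in[M^{12r},2M^{12r}]$, and let $K=P^2$. A *position* is a sequence
$$\xi=(q_1,z_1,b_1,\dots,q_r,z_r,b_r),\qquad q_j\in[M],\ z_j\in\mathbb Z_P,\ b_j\in[K].$$
The $q_j$ represent questions, and the $z_j,b_j$ are *padding*. The $z_j$ will protect answers against additive shifts, as in the codes of [5].

Order the positions lexicographically. There are $N_j=(MP)^jK^{j-1}$ prefixes ending with $z_j$. Let $\mathrm{rk}_j(\xi)\in[0,N_j)$ be the rank of that prefix of $\xi$, and put $\omega_j=N_r/N_j$. For a sequence $a$ of answers, define
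$$\mathrm{base}(\xi)=\sum_j\omega_jP\,\mathrm{rk}_j(\xi),\qquad \phi(\xi,a)=\mathrm{base}(\xi)+\sum_j\omega_j\,(a_jz_j\bmod P).$$

The path has a central edge and two arms. Each arm has one edge per position, in increasing order away from the centre. The interval from $\xi$ on the left to $\xi'$ on the right has length $A(\xi)+B(\xi')$. As $x\ge0$ varies, $A$ and $B$ range over all non-negative non-decreasing functions.

Take an accepted play and one of the $Z=(PK)^{2r}$ choices of padding for both provers. Let $\xi,\xi'$ be the resulting positions and $a,a'$ the answers. Add the equation
$$A(\xi)+B(\xi')=\phi(\xi,a)+\phi(\xi',a').\tag{3.1}$$
Every right-hand side is at most $2rPN_r\le n$.

Under any strategy, each function $P\,\mathrm{rk}_j(\xi)+(a_jz_j\bmod P)$ is non-decreasing in $\xi$. We may therefore let $A$ and $B$ be the values of $\phi$ under optimal strategies. This satisfies at least $Z\cdot\mathrm{val}$ equations.

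Conversely, let $A$ and $B$ be given. Capping them at $2rPN_r+1$ loses no nearly satisfied equation. Then $A^*=A-\mathrm{base}$ has total variation $O(PN_r)$.

A *$j$-block* is the set of positions with a given prefix ending with $b_j$. Call it *steep* if $A^*$ varies on it by more than $\omega_j$. There are $O(PN_j)$ steep $j$-blocks. A fixed play with random padding lands in a uniform one of $(PK)^j$ blocks, so that block is steep with probability $O(M^r/P)$.

Give each $j$-block the *digit* $\lfloor A^*/\omega_j\rfloor\bmod P$, evaluated at its first position. If we vary $z_j$ and fix the rest of the prefix, the pairs $(z_j,\text{digit})$ form $P$ points of $\mathbb Z_P^2$. Call a line *rich* if it contains at least $P^{2/3}$ of these points. Two lines share at most one point, so by inclusion–exclusion there are at most $2P^{1/3}$ rich lines. Hence $O(P^{2/3})$ points lie on two rich lines.

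Let the left prover choose random padding. In round $j$ it answers with the slope of the rich line through its current point, provided that this line is unique and its slope lies in $[M]$. Otherwise it answers $1$. For each padding this is a strategy. Define the right prover from $B$ in the same way.

Fix an accepted play and the right padding, and set $\sigma=\phi(\xi',a')-B(\xi')$. Suppose that (3.1) is nearly satisfied and that the $j$-block of $\xi$ is not steep. Divide the equation by $\omega_j$. The terms of earlier answers become multiples of $P$, and those of later answers sum to less than $1$. So the digit is congruent to
$$a_jz_j+\lfloor\sigma/\omega_j\rfloor+e\qquad\text{for some }e\in\{-1,\dots,3\}.$$
The current point thus lies on one of five lines of slope $a_j$, and these lines do not depend on $z_j$. The prover answers $a_j$ unless that line is not rich, or the point lies on two rich lines. These exceptions have probability $O(P^{-1/3})$ over $z_j$.

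The same holds on the right. So for each play, the probability that (3.1) is nearly satisfied while the strategies fail to reproduce the play is $O(M^{-4r})$. There are at most $M^{2r+1}$ plays, and a pair of strategies reproduces at most $\mathrm{val}$ accepted ones. Summing over plays gives the bound $Z(\mathrm{val}+1)$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.1 to the protocol of Theorem 3.2. By adding unused coins we may assume $|\Omega|\ge2^\lambda$. Take $V=Z|\Omega|$ and $S=\max(n,m)\le2^{O(\lambda)}$. If $\varphi$ is unsatisfiable, at most $V(2^{-\delta\lambda}+2^{-\lambda})$ equations can be nearly satisfied. ∎

## 4 A test with long answers

In this section we construct a two-prover test with the required randomness and error. One of its answers is too long, which Section 5 will repair.

### 4.1 Networks of small circuits

**Definition 4.1.** *Network.* A network is a loopless multigraph with a Boolean circuit at each vertex. An assignment gives each vertex one string for each incident edge. A vertex is *satisfied* if its circuit accepts its strings, and each of them equals the string given to the other end of that edge.

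The next lemma combines routing, as in [20], with Dinur's gap amplification [6, 21]. A closely related reduction appears in [1].

**Lemma 4.1.** *There are absolute constants $\Delta$ and $\gamma>0$ with the following property. For every $C$, a formula $\varphi$ reduces in polynomial time to a network with $k$ vertices, $\sqrt N\le k\le N/\log^C N$, degree at most $\Delta$, and circuits of size $(\log N)^{O_C(1)}$. If $\varphi$ is satisfiable, all vertices can be satisfied. Otherwise every assignment leaves at least $\gamma k$ vertices unsatisfied.*

*Proof.* Start from Theorem 2.1(a), with $N_0\ge N$ vertices. For a power of two $k_0\le N$, divide the vertices into $k_0$ groups of size at most $B=\lceil N_0/k_0\rceil$. Orient the constraints and split them into $O(B)$ partial permutations of the groups.

A Beneš network has $O(\log k_0)$ layers of $k_0$ nodes and routes any permutation along vertex-disjoint paths. Route each partial permutation, and identify the last layer with the first. The label of a node lists one value for each path through it. A node of the first layer also holds an assignment to its group.

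An edge checks that its ends agree on the paths using it. If it meets the first layer, it also checks that node: departing paths must carry the assigned values, and arriving values must satisfy their constraints. Each violated original constraint has a violated edge on its path, and each edge carries $O(B)$ paths. For unsatisfiable $\varphi$ the gap is therefore $\Omega(1/\log N)$. Labels and predicates have size $O(B)$.

We next amplify the gap without reducing the alphabet. Apply Theorem 2.1(b), let $\gamma_0$ be the resulting gap, and fix a large constant $t$. The new label of a vertex contains an *opinion* on each old label within distance $t$.

A new constraint is a random walk whose length is uniform in $[2t]$. We realize this distribution by repeating constraints. A step of the walk is *eligible* if fewer than $t$ steps precede it and fewer than $t$ follow it. For each eligible step, the two ends of the walk must agree on both labels of that step, and these labels must satisfy its predicate.

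Given new labels, consider the opinion about $v$ at the end of a walk from $v$ whose length is uniform in $\{0,\dots,t-1\}$. Assign to $v$ the most likely opinion. Choose a set $E_0$ of edges violated by this assignment, with density $\beta$ between $\frac12\min(\gamma_0,1/t)$ and $1/t$.

Extend an edge of $E_0$ by two independent walks of this kind. If the assigned labels of both its ends have probability at least $1/2$, the check on this edge fails with probability at least $1/4$. Otherwise the two ends of the walk disagree with probability at least $1/2$. Hence the number $Y$ of eligible steps in $E_0$ that fail satisfies $\mathbb EY\ge t\beta/8$.

By expansion, steps $i<j$ both lie in $E_0$ with probability at most $\beta(\beta+\rho^{j-i-1})$, for an absolute $\rho<1$. Thus $\mathbb EY^2=O(t\beta)$, and $\Pr[Y>0]=\Omega(t\beta)$.

For a suitable absolute $t$, one such round doubles the gap until it reaches a constant. It multiplies the sizes of the graph, the labels and the predicates by absolute constants. We perform $O(\log\log N)$ rounds and apply Theorem 2.1(b) once more. The result has between $k_0$ and $k_0\log^{c_1}N$ vertices, with $c_1$ absolute. Take $k_0$ to be the largest power of two below $N/\log^{C+c_1}N$.

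Finally, let each non-loop edge carry the labels of both its ends. The circuit at a vertex checks that its own label is the same on all its edges, and that all incident predicates hold. An edge between satisfied vertices is not violated, so the gap gives the constant $\gamma$. Every step preserves satisfiability. ∎

### 4.2 The test

Fix such a network. For the rest of the paper, implied constants may depend on $C$ unless we say otherwise.

Let $s=\Delta+6$. Let $\mathbb F$ be the field whose order $q$ is the least power of two above $\log N$. Take $H\subset\mathbb F$ of size $h=\lceil(\log N)^{1/(4s)}\rceil$. Write the circuits with NAND gates, and choose a constant $b$ such that $h^{b-1}$ exceeds twice the number of wires in each. Put $d=3b$ and $D=6bh$, so that $D\le q^{1/10}$.

We use a standard arithmetization (see [3]). Colour the edges properly by elements $\chi(e)\in H$. At vertex $i$, index the wires by $H^b$, placing the string for edge $e$ in $\{\chi(e)\}\times H^{b-1}$. Let $W_i$ be the polynomial of individual degrees below $h$ that interpolates the wire values, with $0$ at unused indices.

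Booleanity, the gates and acceptance can all be written as equations $W_i(x_1)W_i(x_2)+W_i(x_3)=\beta$, with $\beta\in\{0,1\}$ and at most one equation per triple. Let $E_i$ interpolate the indicator of these triples on $H^d$, and let $E_i'$ interpolate their right-hand sides, with $0$ elsewhere. An accepting computation gives polynomials $Q_{i,j}$ of degree at most $D$ such that, identically in $\rho=(x_1,x_2,x_3)\in\mathbb F^d$,
$$E_i(\rho)\big(W_i(x_1)W_i(x_2)+W_i(x_3)\big)+E_i'(\rho)=\sum_{j=1}^dQ_{i,j}(\rho)\prod_{a\in H}(\rho_j-a).\tag{4.1}$$
Agreement on an edge $e=ii'$ gives, identically in $\rho'\in\mathbb F^{b-1}$,
$$W_i(\chi(e),\rho')=W_{i'}(\chi(e),\rho').\tag{4.2}$$

Collect $W_i$ and the $Q_{i,j}$ into one map $P_i:\mathbb F^d\to\mathbb F^{d+1}$ of degree at most $D$, with $W_i(x)$ the first component of $P_i(x,0,0)$. Conversely, any such maps define an assignment, in which wire $x$ is true when $W_i(x)=1$. Vertex $i$ is satisfied if (4.1) holds for $i$ and (4.2) holds for all its edges.

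The verifier draws independent uniform *keys*: a point $\rho\in\mathbb F^d$ for each vertex and a point $\rho'\in\mathbb F^{b-1}$ for each edge. Checking (4.1) and (4.2) at the keys requires the values of $P_i$ at no more than $s-2$ *marked* points. Pad this list with zeros.

Let $\Gamma_i:\mathbb F^s\to\mathbb F^d$ be the linear map that sends the first $s-2$ unit vectors to the marked points, and the last two to fresh uniform points. Write $\Gamma$ for all of these random choices. The verifier also draws independent uniform $t_i\in\mathbb F^s$ and sets $u_i=\Gamma_i(t_i)$.

A *local map* is a polynomial map $g:\mathbb F^s\to\mathbb F^{d+1}$ of degree at most $D$. Let $\mathrm{mk}(g)$ be the list of its values at the first $s-2$ unit vectors. The honest local maps are $g_i=P_i\circ\Gamma_i$. A vector $v=(v_i)$ of claimed values at the marked points *passes* if it satisfies (4.1) and (4.2) at all the keys.

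**Proposition 4.1.** *Let $\eta=\gamma/(4\Delta+4)$. There is $\delta_1>0$ such that the following holds for unsatisfiable $\varphi$. Let $v$ and the local maps $g_1,\dots,g_k$ be functions of $\Gamma$, and let $y=(y_i)$ be a function of $u=(u_i)$. Then the probability that $v$ passes and*
$$y_i=g_i(t_i),\qquad v_i=\mathrm{mk}(g_i)\tag{4.3}$$
*for at least $(1-\eta)k$ indices $i$ is at most $q^{-\delta_1k}$.*

For a single index we need the usual list-decoding form of the low-degree test (compare [8]).

**Lemma 4.2.** *Let $q^{-c_0}\le\theta\le1$, where $c_0>0$ is a small absolute constant. For each $f:\mathbb F^d\to\mathbb F^{d+1}$ there is a list of at most $(8/\theta)^{d+1}$ maps of degree at most $D$ with the following property. Let a local map $g$ be chosen from $\Gamma_i$, possibly at random, but independently of $t_i$. Then with probability $1-O(\theta)$, either $g(t_i)\ne f(u_i)$, or $g=P\circ\Gamma_i$ for some listed $P$.*

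*Proof.* It suffices to treat one component. List the polynomials that agree with $f$ on at least a $\theta/4$ fraction of the points. Distinct polynomials agree on at most a $D/q$ fraction, so there are at most $8/\theta$ of them. Call a point *covered* if one of them agrees with $f$ there.

For any assignment of polynomials to lines, the probability of passing the line test at an uncovered point is at most $\theta$. Suppose not, and redraw $f$ at random on the covered points. By Hoeffding's inequality and a union bound over at most $q^{(D+1)^d}$ polynomials, some outcome has agreement below $\theta/2$ with every polynomial of degree at most $D$. This contradicts Theorem 2.2.

Now sample $t_i$ as $t'+zt''$, with $t',t''\in\mathbb F^s$ and $z\in\mathbb F$ uniform. With probability at least $1-2/q$, the projections of $t'$ and $t''$ to the last two coordinates are linearly independent. In that case $(\Gamma_i(t'),\Gamma_i(t''))$ is uniform. So $g$ gives a randomized assignment of polynomials to lines, made independently of $z$.

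Hence, except with probability $O(\theta)$, the equality $g(t_i)=f(u_i)$ implies $g(t_i)=P(\Gamma_i(t_i))$ for some listed $P$. The probability that this happens with $g\ne P\circ\Gamma_i$ is at most $8D/(\theta q)=O(\theta)$. ∎

### 4.3 Proof of Proposition 4.1

As in direct product testing [15], we first condition on a few answers, so that each $y_i$ depends essentially on $u_i$ alone.

If the proposition fails, there is a sequence of instances with $N\to\infty$ in which the event has probability $q^{-o(k)}$. At the cost of a factor $2^k=q^{o(k)}$, fix the set $J$ of indices satisfying (4.3). Let $\mu$ be the uniform distribution on the remaining outcomes $(\Gamma,t)$.

Entropies are taken under $\mu$, to base $q$. The *deficiency* of a variable is its relative entropy with respect to its original distribution. Thus $(\Gamma,t)$ has deficiency $o(k)$.

*Step 1.* We show that, uniformly over $I\subseteq J$,
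$$\mathsf H(u_I,y_I)\le d|I|+o(k).\tag{4.4}$$
For any $I\subseteq[k]$, draw a second copy $\tilde t$ of $t$ from $\mu$, independently given $(\Gamma,t_I)$. Let $\tilde u$ be its image under $\Gamma$. The variables $\Gamma$, $t$ and $(\tilde t_i)_{i\notin I}$ have joint deficiency $o(k)$ relative to the uniform distribution.

Consider only the last two coordinates of $t_i$ and $\tilde t_i$. Call $i\in I$ *degenerate* if they are zero, and call $i\notin I$ degenerate if the two pairs are linearly dependent. Under the uniform distribution, each index is degenerate with probability at most $2/q$. By (2.1) and Shearer's inequality, the expected number of degenerate indices is $o(k)$.

Fix $t$ and $\tilde t$, and discard the degenerate indices. If $\Gamma$ were uniform, the remaining points $u_i$, together with the remaining $\tilde u_i$ for $i\notin I$, would be independent and uniform. The conditional deficiency of $\Gamma$ is $o(k)$ on average, so
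$$\mathsf H(u,\tilde u)\ge d(2k-|I|)-o(k).\tag{4.5}$$
In particular $\mathsf H(u)\ge dk-o(k)$.

When $I\subseteq J$, (4.3) shows that $(u_I,y_I)$ is the same in both copies. It is therefore a function of $u$ and also a function of $\tilde u$. Submodularity gives $\mathsf H(u_I,y_I)\le 2dk-\mathsf H(u,\tilde u)$, and (4.4) follows from (4.5).

*Step 2.* Write the error in (4.4) as $\zeta k$, where $\zeta\to0$. Choose $I\subseteq J$ to maximize $\mathsf H(u_I,y_I)-(d+\sqrt\zeta)|I|$, and let $w=(u_I,y_I)$. Then $|I|\le\sqrt\zeta k$, so $w$ takes $q^{o(k)}$ values. Maximality also gives $\mathsf H(u_i,y_i\mid w)\le d+\sqrt\zeta$ for all $i\in J$.

Consequently, each of the following quantities has sum $o(k)$ over $i\in J$:

(a) the deficiency of $\Gamma_i$ given $w$;

(b) the deficiency of $t_i$ given $\Gamma$ and $w$;

(c) $\mathsf H(y_i\mid u_i,w)$.

For (a) and (b) we use Shearer's inequality, noting that a key enters at most two of the maps $\Gamma_i$. For (c) we use $\sum_i(d-\mathsf H(u_i\mid w))\le dk-\mathsf H(u\mid w)=o(k)$.

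Call $(i,w)$ *typical* if (a), (b) and (c), computed for that value of $w$, are at most $\beta^2$. Let $\beta\to0$ so slowly that $\beta^2\ge1/\log_2q$ and the expected number of atypical $i\in J$ is $o(k)$.

*Step 3.* Fix a typical pair and condition on $w$. By (c) and Markov's inequality, with probability at least $1-\beta$ the value of $y_i$ has conditional probability at least $q^{-\beta}$ given $u_i$. All such pairs $(u_i,y_i)$ lie on the graphs of at most $q^\beta$ functions.

Apply Lemma 4.2 to each of these functions with $\theta=q^{-2\beta}$. Let $\mathcal L_{i,w}$ be the union of the lists, which has size $q^{o(1)}$. Let $E$ be the event that $(u_i,g_i(t_i))$ lies on one of the graphs, but $g_i\ne P\circ\Gamma_i$ for all $P\in\mathcal L_{i,w}$.

Define a distribution $\nu$ as follows. Draw $\Gamma_i$ from its original distribution. Draw $g_i$ from $\mu$ given $\Gamma_i$ and $w$, arbitrarily if this is undefined. Draw $t_i$ uniformly. Lemma 4.2 gives $\nu(E)=O(q^{-\beta})$. By (a) and (b), the law of $(\Gamma_i,g_i,t_i)$ given $w$ has relative entropy at most $2\beta^2$ with respect to $\nu$. So (2.1) gives $\mu(E\mid w)=O(\beta)$.

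*Step 4.* Give atypical pairs the empty list. Let $J'$ be the set of $i\in J$ such that $g_i=P_i\circ\Gamma_i$ for some $P_i\in\mathcal L_{i,w}$. We have shown that $\mathbb E|J\setminus J'|=o(k)$. So $|J'|\ge(1-2\eta)k$ on at least half of the support of $\mu$.

There are only $q^{o(k)}$ possibilities for the tuple $(w,J',(P_i)_{i\in J'})$. Fix one with $|J'|\ge(1-2\eta)k$, and extend its assignment arbitrarily outside $J'$. At least $\gamma k-2\eta k(\Delta+1)=\gamma k/2$ unsatisfied vertices lie in $J'$ together with all their neighbours. Hence at least $\gamma k/4$ of the identities (4.1) and (4.2) within $J'$ are false.

On any outcome that produces this tuple, $v$ passes and agrees with the maps $P_i$ on $J'$. So each of these false identities holds at its own key. The identities have degree at most $3D$, and the keys are independent. This has probability at most $(3D/q)^{\gamma k/4}$.

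A union bound over the tuples shows that the support of $\mu$ has probability $q^{-\Omega(k)}$, a contradiction. ∎

## 5 Replacing the long answers by a permutation

We cannot afford to send $g_1,\dots,g_k$. However, the number of local maps is at most $q^{(d+1)(D+1)^s}\le k$. The *sorted* list of the $g_i$ can therefore be described by its multiplicities, using $2k$ bits. All remaining information lies in the permutation that sorts the list.

Sorting is a familiar device in lookup arguments such as [12]. Here the verifier will hold the provers to one permutation without ever receiving it.

### 5.1 A rigidity lemma

Let $I$ be a set of $\lambda$ points. We identify subsets of $I$ with vectors in $\mathbb F_2^I$, and write $\mathrm{dist}$ for Hamming distance divided by $\lambda$. The constants in $O(\epsilon)$ terms are absolute throughout this section.

**Lemma 5.1.** *Let $\mathcal R$ be a collection of pairs $(T,T')$ of subsets of $I$ with $|T|=|T'|$. Suppose that any three pairs, not necessarily distinct, satisfy*
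$$|T_1'\cup T_2'\cup T_3'|\ge|T_1\cup T_2\cup T_3|-\epsilon\lambda.\tag{5.1}$$
*Then there is a permutation $\pi$ of $I$ such that the sets $T$ occurring in a pair with $\mathrm{dist}(T',T\circ\pi)>C_0\epsilon$ make up less than an $e^{-\epsilon^2\lambda}$ fraction of $\mathbb F_2^I$. Here $C_0$ is absolute.*

*Proof.* Call a family of sets *large* if its density is at least $e^{-\epsilon^2\lambda}$. By McDiarmid's inequality, a uniform point has expected distance at most $\epsilon$ from a large family. We may assume that the first components of $\mathcal R$ form a large family, since otherwise any $\pi$ will do.

Since $|T_1\triangle T_2|=2|T_1\cup T_2|-|T_1|-|T_2|$, any two pairs satisfy
$$\mathrm{dist}(T_1',T_2')\ge\mathrm{dist}(T_1,T_2)-2\epsilon.\tag{5.2}$$
For each $x$, choose a pair whose first component is nearest to $x$, and let $\psi(x)$ be its second component. Whenever $x$ and $y$ are each uniform, however they are correlated,
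$$\mathbb E\,\mathrm{dist}(\psi(x),\psi(y))\ge\mathbb E\,\mathrm{dist}(x,y)-4\epsilon.\tag{5.3}$$

First obtain $y$ from $x$ by flipping each bit independently with probability $3/4$. Writing $f_p=(-1)^{\psi_p}$, inequality (5.3) becomes
$$\frac1\lambda\sum_{p\in I}\sum_{S\subseteq I}\left(-\tfrac12\right)^{|S|}\hat f_p(S)^2\le-\tfrac12+8\epsilon.$$
Outside level one, the coefficient $(-1/2)^{|S|}$ is at least $-1/8$. So the average Fourier weight outside level one is $O(\epsilon)$. Theorem 2.3 gives a map $\pi:I\to I$ and a vector $c$ with
$$\mathbb E\,\mathrm{dist}(\psi(x),\,x\circ\pi+c)=O(\epsilon).\tag{5.4}$$

Next obtain $y$ by flipping the bits outside the range of $\pi$. Then $x\circ\pi=y\circ\pi$, so by (5.3) and (5.4) the range misses only $O(\epsilon\lambda)$ points. We may therefore change $\pi$ into a permutation while keeping (5.4).

Now take $x_1,x_2$ independent and uniform, and let $x_3=x_1+x_2+\mathbf 1$. These three sets cover $I$. By (5.1), their images under $\psi$ miss $O(\epsilon\lambda)$ points in expectation. But the three sets $x_j\circ\pi+c$ miss each point of $c$ with probability $1/4$. Hence $|c|=O(\epsilon\lambda)$, and we may take $c=0$ in (5.4).

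Finally, suppose that the exceptional sets in the statement form a large family. For uniform $x$, choose an exceptional pair $(T,T')$ with $T$ nearest to $x$. By (5.2), the expected distance from $T'$ to $\psi(x+\mathbf 1)$ is at least $1-4\epsilon$. By (5.4), the expected distance from $T'$ to $x\circ\pi$ is then $O(\epsilon)$. So is its expected distance to $T\circ\pi$, which is a contradiction if $C_0$ is large enough. ∎

### 5.2 The protocol

A *record* is a triple $(t_i,y_i,v_i)$. It has $\Theta(\log q)$ bits. Choose $G=SL_2(\mathbb F_p)$ with order between $3$ and $100$ times this length. Put $I=[k]\times G$ and $\lambda=|I|=\Theta(k\log q)$. The two elementary generators act on the second coordinate by left multiplication. Call these permutations $\sigma_1$ and $\sigma_2$.

Encode records by words in $\mathbb F_2^G$, so that each codeword differs in more than $|G|/10$ places from every right translate of every other codeword. A greedy choice works, because each chosen word excludes at most $|G|\,2^{0.47|G|}$ words. A list of $k$ records is then encoded by a vector in $\mathbb F_2^I$.

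Fix a small absolute constant $\epsilon$, and let $\kappa=\lceil10/\epsilon\rceil$. The verifier draws $\Gamma$ and $t$ as in Section 4.2. It also draws uniform $Y,R\in\mathbb F_2^I$, and nine uniform *secrets* $U_1,\dots,U_9:I\to\{0,1\}^\kappa$. We call the provers Alice and Bob.

1. Alice receives $u$ and answers $y$.

2. Bob receives $\Gamma$. He answers $v$ and a sorted list $\Lambda_1,\dots,\Lambda_k$ of local maps.

3. Alice receives $(\Gamma,t,Y,R)$ and answers $(t',Y',R')$.

4. The verifier encodes the records $(t_i,y_i,v_i)$ as $X$, and the records $(t_j',\Lambda_j(t_j'),\mathrm{mk}(\Lambda_j))$ as $X'$. Let $T_1,\dots,T_9$ be the vector $R$ followed by the eight vectors
$$V\quad\text{and}\quad R+V,\qquad V\in\{Y,\ Y+X,\ Y\circ\sigma_1,\ Y\circ\sigma_2\}.$$
Define $T_1',\dots,T_9'$ by the same formulas from $X',Y',R'$.

5. For $l=1,\dots,9$ in turn, Bob receives $U_l$ and answers $U_l':I\to\{0,1\}^\kappa$. Alice then receives the restriction of $U_l'$ to $T_l'$, and is asked for the restriction of $U_l$ to $T_l$.

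The verifier accepts if $v$ passes, $|T_l'|=|T_l|$ for every $l$, and all of Alice's answers in step 5 are correct.

**Proposition 5.1.** *There is an absolute $\delta_2>0$ with the following property. For any strategies, there are local maps $g_1,\dots,g_k$, depending only on $\Gamma$ and the secrets, such that the probability that the verifier accepts while (4.3) fails for more than $\eta k$ indices is at most $2^{-\delta_2\lambda}$.*

*Proof.* Fix $\Gamma$, and hence $v$ and $\Lambda$. Call $\omega=(t,Y,R)$ a *header*. There are at most $2^{3\lambda}$ headers, and each determines all the sets $T_l$ and $T_l'$.

*Obtaining permutations.* Fix $l$ and the secrets $U_1,\dots,U_{l-1}$. For each header, all of Alice's earlier questions are now fixed. Her answer in exchange $l$ of step 5 is therefore a function of the restriction of $U_l'$ to $T_l'$.

Consider three headers whose pairs $(T_l,T_l')$ violate (5.1). Let $T$ and $T'$ be the two unions. If Alice answers correctly for all three headers, then $U_l|_T$ is a fixed function of $U_l'|_{T'}$. So it lies in a fixed set of at most $2^{\kappa|T'|}$ strings. Whatever Bob does, this has probability at most $2^{-\kappa\epsilon\lambda}\le2^{-10\lambda}$ over $U_l$.

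There are at most $2^{9\lambda}$ triples of headers. Hence, except with probability $9\cdot2^{-\lambda}$ over the secrets, the pairs $(T_l,T_l')$ of the accepted headers satisfy Lemma 5.1 for every $l$. Fix such secrets, and let $\pi_1,\dots,\pi_9$ be the resulting permutations.

The vector $X$ does not depend on $Y$ or $R$. So for a uniform header, each of the four pairs $(V,R)$ is uniform, and in particular each $T_l$ is uniform. Call an accepted header *regular* if
$$\mathrm{dist}(T_l',T_l\circ\pi_l)\le C_0\epsilon\qquad\text{for all }l.$$
Accepted headers that are not regular have probability at most $9e^{-\epsilon^2\lambda}$. If the regular headers have probability at most $e^{-\epsilon^2\lambda}$, any choice of the $g_i$ will do. So assume that their probability is greater.

*Comparing the permutations.* We use the following observation twice. Take $\lambda$ linear forms in uniform bits, each with at most four variables, and with each variable in at most two forms. If $z$ of the forms are nonzero, then at least $z/5$ of these have disjoint supports. So at least $z/20$ forms evaluate to $1$, except with probability $e^{-z/40}$. Consequently, if only $O(\epsilon\lambda)$ forms evaluate to $1$ on every regular header, then $z=O(\epsilon\lambda)$.

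Let $\pi$, $\pi'$ and $\pi''$ be the permutations belonging to $R$, $V$ and $R+V$. The three primed vectors sum to zero. So on regular headers,
$$R\circ\pi+V\circ\pi'+(R+V)\circ\pi''$$
has weight $O(\epsilon\lambda)$. Its coordinate $p$ is the zero form only if $\pi(p)=\pi'(p)=\pi''(p)$. Hence all nine permutations agree with $\pi$ outside $O(\epsilon\lambda)$ points. Adding the vectors for $Y$ and $Y+X$, we find that every regular header satisfies
$$\mathrm{dist}(X',X\circ\pi)=O(\epsilon).\tag{5.5}$$

For $\sigma\in\{\sigma_1,\sigma_2\}$, regularity also places $Y'\circ\sigma$ within $O(\epsilon)$ of both $Y\circ\pi\circ\sigma$ and $Y\circ\sigma\circ\pi$. By the observation,
$$\pi(\sigma(p))=\sigma(\pi(p))\qquad\text{for all but }O(\epsilon\lambda)\text{ points }p.\tag{5.6}$$

*Recovering the records.* If $\pi(j,a)=(i,a')$, colour the point $(j,a)$ by $(i,a^{-1}a')$. Whenever (5.6) holds at $p$, the points $p$ and $\sigma(p)$ have the same colour.

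Each block $\{j\}\times G$ is an expander. So all but $O(\epsilon\lambda)$ points have the most frequent colour $(i_j,a_j)$ of their block. At these points, $\pi(j,a)=(i_j,aa_j)$.

Call $j$ *good* if this holds on at least $19/20$ of its block. All but $O(\epsilon k)$ blocks are good. Distinct good blocks have distinct $i_j$, because $\pi$ is injective. Set $g_{i_j}=\Lambda_j$ for good $j$, and set the other $g_i$ to zero. These maps depend only on $\Gamma$ and the secrets.

Take any regular header. By (5.5), in all but $O(\epsilon k)$ good blocks, $X'$ and $X\circ\pi$ differ in at most $|G|/20$ places. For such $j$, the $j$th codeword of $X'$ is within $|G|/10$ of a right translate of the $i_j$th codeword of $X$. The two records are therefore equal:
$$(t_{i_j},y_{i_j},v_{i_j})=(t_j',\Lambda_j(t_j'),\mathrm{mk}(\Lambda_j)).$$
This is (4.3) for $i_j$. Thus (4.3) fails for only $O(\epsilon k)$ indices, which is at most $\eta k$ when $\epsilon$ is small enough. ∎

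### 5.3 Proof of Theorem 3.2

Apply Lemma 4.1 with $C+1$ in place of $C$. Since $\log q=O(\log\log N)$, we get $\sqrt N\le\lambda\le N/\log^C N$. Alice has eleven rounds and Bob has ten, to which we add an empty round. The random choices and all messages have $O(\lambda)$ bits, and the verifier runs in polynomial time.

Suppose that $\varphi$ is satisfiable. The provers agree on maps $P_i$ satisfying (4.1) and (4.2), and Alice first answers $y_i=P_i(u_i)$. Once they have received $\Gamma$, both compute the maps $g_i=P_i\circ\Gamma_i$. They sort these as $g_{i_1},\dots,g_{i_k}$, breaking ties by index, and put $\pi(j,a)=(i_j,a)$.

Bob answers $v_i=\mathrm{mk}(g_i)$, $\Lambda_j=g_{i_j}$ and $U_l'=U_l\circ\pi$. Alice answers $t_j'=t_{i_j}$, $Y'=Y\circ\pi$ and $R'=R\circ\pi$. Then $T_l'=T_l\circ\pi$ for every $l$. In step 5 Alice is therefore shown exactly the secrets that she must return, and the verifier always accepts.

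Suppose that $\varphi$ is unsatisfiable. Take the maps $g_i$ of Proposition 5.1. The secrets are independent of $(\Gamma,t)$, so Proposition 4.1 applies for each fixed value of the secrets. The verifier accepts with probability at most
$$2^{-\delta_2\lambda}+q^{-\delta_1k}=2^{-\Omega(\lambda)}.\qquad∎$$

## 6 Conclusion

Under Hypothesis 1.1, MRFS with interval matrices has polynomial approximation hardness, already for cliques. We have not proved that a polynomial factor is NP-hard. A permutation of $\lambda$ points holds only $\lambda\log\lambda$ bits, and this is why our reduction saves only polylogarithmic factors in the exponent. A commitment to $\lambda^{1+\epsilon}$ bits at the same cost would be the natural way to weaken the hypothesis.

Our exponent $c$ is small and depends on the constant in the hypothesis, so a wide gap remains to the exponent $1/2$ of [9]. Finally, soundness depends on the order in which the provers learn their questions. A one-round version of Theorem 3.2 would give polynomial hardness, under the same hypothesis, for general constraint satisfaction with two variables per constraint.
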